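# A Consistent Linear Support Vector Classifier in Two Gaussian Classes with a Common Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two Gaussian classes with a common covariance the Bayes rule is linear, yet the linear support vector machine (SVM) can miss it when the priors differ. We show that this failure is not the price of having support vectors. For every prior ratio we construct a convex, Fisher consistent loss that vanishes beyond a margin in each class, and whose minimizer over affine functions gives the Bayes rule for all distinct means, all common covariances and all dimensions. With the prior ratio estimated from the labels and a vanishing penalty, the resulting classifier is consistent in every fixed dimension. Its limiting proportion of support vectors is at most the Bayes risk times a constant that depends only on the priors. The loss is not given in closed form, and it grows exponentially on the wrong side of the margin. We also show that the usual repairs of the SVM cannot achieve this. With unequal priors, a support vector loss that is polynomial far on the wrong side gives the Bayes rule, without penalty, for at most a bounded countable set of class separations. This covers the hinge, squared hinge and Huberized hinge losses with any weights and margins chosen from the priors.

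**Keywords:** Class imbalance, consistency for classification, Gaussian discriminant analysis, sparsity, support vector machines, surrogate loss.

## 1. Introduction

Let $(X,Y)$ be a random pair with input $X\in\mathbb R^d$ and label $Y\in\{-1,+1\}$. Write $\pi_\pm=\mathrm{pr}(Y=\pm1)>0$ for the priors, and let

$$L(x)=\log\frac{\mathrm{pr}(Y=+1\mid X=x)}{\mathrm{pr}(Y=-1\mid X=x)}.$$

The Bayes rule $\mathrm{sign}(L)$ has the smallest possible misclassification rate, the Bayes risk $R_B$. A classifier trained on $n$ independent copies $(x_i,y_i)$ of $(X,Y)$ is consistent when its misclassification rate tends to $R_B$. Throughout the paper $d$ is fixed and

$$X\mid\{Y=\pm1\}\sim N(\mu_\pm,\Sigma),\qquad \mu_+\ne\mu_-,\qquad \Sigma\text{ positive definite}. \tag{1.1}$$

Then $L$ is affine. We denote by $\theta>0$ the Mahalanobis distance between the means, and put $\rho=\log(\pi_+/\pi_-)$.

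The linear SVM (Cortes and Vapnik, 1995) and its variants classify by the sign of $f(x)=w'x+b$, where $(w,b)$ minimizes

$$\frac1n\sum_{i=1}^n\ell_{y_i}(w'x_i+b)+\lambda_n\|w\|^2,\qquad\lambda_n\ge0. \tag{1.2}$$

The SVM itself uses the hinge loss $\ell_\pm(t)=(1\mp t)_+$. More generally, we call $\ell=(\ell_+,\ell_-)$ a *support vector loss* if both functions are convex, grow at most exponentially, and have margins $m_-<m_+$ such that

$$\ell_+(t)=0\iff t\ge m_+,\qquad \ell_-(t)=0\iff t\le m_-.$$

The observations with $y_if(x_i)\le y_im_{y_i}$ are the support vectors. The others drop out of the optimality conditions for (1.2), which makes the solution sparse.

When $f$ is unrestricted, the hinge loss is Fisher consistent: its population minimizer has the sign of $L$ (Lin, 2004; Zhang, 2004; Bartlett *et al.*, 2006). For affine $f$, Koo *et al.* (2008) described the fluctuations around the population minimizer, and Lee and Wang (2015) compared efficiencies in the model (1.1). Jeon (2013) showed that the univariate linear SVM can be consistent when $\rho=0$, but that its population solution is constant, whatever the penalty, when $\rho\ne0$ and $\theta$ is small. In the spirit of Li and Duan (1989), Chang *et al.* (2026) proved consistency of the slope direction under a linearity condition when this collapse is avoided. They recover the intercept under a symmetry assumption or by a separate second step. The common remedies for unequal priors keep the form (1.2) and change the class weights or the margins (Lin *et al.*, 2002; Scott, 2010; Masnadi-Shirazi *et al.*, 2012).

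The standard route to consistency in (1.1) is to estimate the class probabilities. If $\ell_-'(t)=-e^{ct}\ell_+'(t)$ for some $c>0$, as for the logistic and exponential losses, then $L/c$ minimizes the conditional risk at every $x$ (Reid and Williamson, 2010; Buzas, 2023). No support vector loss satisfies this identity. This is an instance of the conflict between sparsity and probability estimation found by Bartlett and Tewari (2007). The sparse losses of Hérault and Grandvalet (2007), for example, estimate probabilities only within an interval.

These results leave open whether any support vector loss can be consistent throughout (1.1) when the priors differ. We prove that one can (Theorem 1). The loss depends on $\rho$ alone, and $\rho$ may be replaced by its estimate from the class counts. Its population minimizer is $L/c$ with a factor $c$ that varies with $\theta$, which is how it avoids the identity above. We also prove that dependence on $\rho$ is necessary, and that for $\rho\neq0$ no support vector loss with polynomial tails works for all $\theta$ (Theorem 2). Section 2 gives the construction, Section 3 the negative results, and Section 4 a discussion.

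## 2. Consistency of Linear Support Vector Classifiers

For a support vector loss, put $\psi_+=-\ell_+'$ and $\psi_-=\ell_-'$. Then $\psi_+$ is nonincreasing and positive on $(-\infty,m_+)$, and $\psi_-$ is nondecreasing and positive on $(m_-,\infty)$. Let $R(f)=E\,\ell_Y(f(X))$ for affine $f$. We say that $\ell$ is *exact* at $(\theta,\rho)$ if a positive multiple of $L$ minimizes $R$.

**Proposition 1.** *Let $\ell$ be a support vector loss.*

*(a) Either all minimizers of $R$ are constant, or the minimizer is unique and equals $\alpha L+\beta$ with $\alpha>0$. The second case occurs on an open set of pairs $(\theta,\rho)$, on which $\alpha$ and $\beta$ are real analytic. For each $\rho$, it occurs precisely on a half-line $\theta>\theta_c(\rho)$.*

*(b) The loss is exact at $(\theta,\rho)$ if and only if there is $c>0$ such that, with $a=c^2/\theta^2$,*

$$\int t^k\left\{\psi_+(t)e^{ct/2}-\psi_-(t)e^{-ct/2}\right\}e^{-a(t-\rho/c)^2/2}\,dt=0,\qquad k=0,1. \tag{2.1}$$

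*In that case $L/c$ is the unique minimizer.*

**Proof:** (a) We have $R(f)\ge C^{-1}E\{-Yf(X)\}_+-C$ for some $C>0$, so $R$ is coercive and has a minimizer. Any affine $f$ can be written as $f(X)=\alpha L(X)+\beta+\xi$, where $\xi$ is centered normal and independent of $(L(X),Y)$. By Jensen's inequality, which is strict because $\ell_\pm$ are not affine, a minimizer has $\xi=0$.

Given $Y=y$, the law of $L(X)$ is $N(\rho+y\theta^2/2,\theta^2)$. With $s=\alpha\theta$, $t_0=\alpha\rho+\beta$ and $Z\sim N(0,1)$,

$$R(\alpha L+\beta)=\sum_y\pi_y\,E\,\ell_y\{t_0+s(y\theta/2+Z)\}. \tag{2.2}$$

If $\alpha<0$, Jensen's inequality and monotonicity show that the constant $t_0$ does strictly better. For $\alpha>0$, (2.2) is real analytic in $(\alpha,\beta,\theta,\rho)$. Its Hessian in $(\alpha,\beta)$ is the quadratic form

$$(u_1,u_2)\mapsto\sum_y\pi_y\int\{u_1(t-\beta)/\alpha+u_2\}^2\,p_y(t)\,\ell_y''(dt),$$

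where $p_y$ is the density of $\alpha L(X)+\beta$ in class $y$. The supports of the measures $\ell_\pm''$ contain the distinct points $m_\pm$, so this form is positive definite. This gives uniqueness, and the implicit function theorem gives openness and analyticity.

For fixed $s>0$ and $t_0$, (2.2) decreases to zero as $\theta$ grows. The risk of the best constant is positive and does not depend on $\theta$. This proves the last assertion.

(b) By convexity, $L/c$ is a minimizer if and only if the derivatives of (2.2) in $\alpha$ and $\beta$ vanish there. The density of $L(X)/c$ in class $\pm1$, multiplied by $\pi_\pm$, equals $e^{\pm ct/2}e^{-a(t-\rho/c)^2/2}$ times a constant common to both classes. This gives (2.1). □

Convex functions that converge on a dense set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Hence, if $\lambda_n\to0$ and $\theta>\theta_c(\rho)$, the minimizers of (1.2) converge almost surely to $\alpha L+\beta$. The classifier is then consistent if and only if $\ell$ is exact.

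**Remark 1.** We take $\lambda_n\to0$ because a positive limit generally spoils the direction. At $f=L/c$, once the intercept equation holds, the gradient of $R$ in $w$ is a multiple of $\mu_+-\mu_-$. It can balance a ridge penalty only if $\mu_+-\mu_-$ is an eigenvector of $\Sigma$.

To construct a loss that is exact for all $\theta$, we prescribe $c$ as a function of $a$. Then (2.1) becomes a linear equation for $\psi_\pm$. We solve it for the tails of $\psi_\pm$, in a norm strong enough to control their sign and slope.

Fix three $C^\infty$ functions on $\mathbb R$:

- a probability density $g$, zero on $(-\infty,1]$, positive on $(1,\infty)$, and a constant multiple of $r^{-7/4}$ for $r\ge2$;
- an even function $W$, positive on $(-3,3)$, zero elsewhere, and nonincreasing on $[0,\infty)$;
- an even function $U\ge0$, not identically zero, supported in $1\le|x|\le2$.

Let $G(a)=\int g(r)e^{-ar}dr$. For small parameters $\zeta=(\varepsilon,\eta,\tau)$, set

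$$\gamma(a)=\varepsilon\{G(a)-1\},\qquad \omega(a)=-\frac{2\varepsilon\eta\tau\,aG(a)}{1+2\eta\gamma(a)}.$$

When $\varepsilon,\eta>0$ and $\tau$ is real, we take

$$c(a)=\eta^{-1}+2\gamma(a),\qquad \rho=\tau(\eta^{-1}-2\varepsilon), \tag{2.3}$$

so that $\omega(a)=a\{\rho/c(a)-\tau\}$. With $x=t-\tau$, we look for a number $\kappa$ and a function $V$ such that (2.1) holds for

$$\begin{aligned}\psi_-(t)&=e^{t/(2\eta)}u_-(x),& u_-(x)&=(1+\kappa x)W(x)e^{-\varepsilon t}+\varepsilon V(x)1_{x>0},\\ \psi_+(t)&=e^{-t/(2\eta)}u_+(x),& u_+(x)&=(1+\kappa x)W(x)e^{\varepsilon t}-\varepsilon V(x)1_{x<0}.\end{aligned} \tag{2.4}$$

Put $B(a,x)=\omega(a)x-\gamma(a)\{|x|+\tau\,\mathrm{sign}(x)\}$. For $k=0,1$, define

$$(Tu)_k(a)=\int x^ku(x)e^{B(a,x)-ax^2/2}dx,$$

$$(Su)_k(a)=\int x^ku(x)\,\frac{2\sinh\{\varepsilon G(a)(x+\tau)\}}{\varepsilon}\,e^{\omega(a)x-ax^2/2}dx.$$

Substitution of (2.4) shows that (2.1) holds with $c=c(a)$ for every $a>0$ if and only if

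$$TV=S\{(1+\kappa x)W\}\quad\text{on }(0,\infty). \tag{2.5}$$

This equation makes sense for all $\zeta$ in a small polydisc around $0\in\mathbb C^3$. Below, the constants implied by $\lesssim$ and $O(\cdot)$ are uniform over this polydisc, and a superscript $0$ means $\zeta=0$.

We next define the spaces in which (2.5) is solved. Let

$$\Omega=\{a\in\mathbb C:\operatorname{Re}a>-\min(|\operatorname{Im}a|,1)\},$$

and let $\Gamma$ be its boundary, oriented upward. Put

$$\langle a\rangle=\min(|a|,1),\qquad v(a)=e^{-a/2}(2+a)^{-3},\qquad \nu_0=5/4,\qquad\nu_1=3/4.$$

Let $\mathcal D_k$ consist of the holomorphic functions $F$ on $\Omega$ such that $F/v$ is bounded and, for $|a|\le1$,

$$F(a)=\begin{cases}b_0+b_1a^{3/4}+b_2a+O(|a|^{\nu_0}),&k=0,\\ b_0+O(|a|^{\nu_1}),&k=1.\end{cases} \tag{2.6}$$

This is a Banach space, normed by the sum of $\sup|F/v|$, the moduli of the coefficients, and the best constant in the remainder. Let $\mathcal F_k$ be the closed subspace on which the coefficients vanish, so that $|F(a)|\lesssim\|F\|\,|v(a)|\langle a\rangle^{\nu_k}$ on $\mathcal F_k$. Write $\mathcal D=\mathcal D_0\times\mathcal D_1$ and $\mathcal F=\mathcal F_0\times\mathcal F_1$. We identify functions on $\operatorname{Re}a>0$ with their continuations to $\Omega$.

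Finally, let $\mathcal V$ be the Banach space of $C^1$ functions on $\mathbb R$ that vanish on $[-1,1]$ and have finite norm $\sup|x|^{7/2}(|V|+|V'|)$.

Lemmas 1–3 give the bounds needed to solve (2.5) in Proposition 2, from which Theorem 1 follows.

**Lemma 1.**

*(a) $G$ continues to $\Omega$, satisfies $|G|\lesssim|v|$, and is the sum of an entire function and a nonzero multiple of $a^{3/4}$.*

*(b) Let $\varphi$ be a linear combination of $\gamma$ and $\omega$ with bounded coefficients. Then $|\varphi|\lesssim1$, $|\varphi'(a)|\lesssim\langle a\rangle^{-1/4}$, and $\varphi$ has the first expansion in (2.6) with $b_0=0$. It extends continuously to $\overline\Omega$, where*

$$|\varphi(a)-\varphi(z)|\lesssim|a-z|\,\max(\langle a\rangle,\langle z\rangle)^{-1/4}. \tag{2.7}$$

*(c) $TU$, $T(xU)$, $T(x^2U)$, $SW$ and $S(xW)$ are uniformly bounded in $\mathcal D$.*

**Proof:** (a) On $(0,\infty)$, $rg(r)$ differs from a positive multiple of $r^{-3/4}$ by an integrable function with bounded support. So $G'$ is an entire function plus a nonzero multiple of $a^{-1/4}$. For $|a|\ge1$, integrate by parts three times and turn the path $[2,\infty)$ into the ray from $2$ in the direction $e^{-i\arg a}$. This gives $|G(a)|+|G'(a)|\lesssim e^{-\operatorname{Re}a}|a|^{-3}$.

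(b) The first assertions follow from these facts and $G(0)=1$. The map $a\mapsto a+\min(|\operatorname{Im}a|,1)$ is bi-Lipschitz from $\Omega$ onto the right half-plane, and it fixes $0$. Integrating the bound on $\varphi'$ along the preimage of a line segment gives (2.7).

(c) Each integral is an entire function of $(a,G(a),\omega(a))$, which gives the expansions at $0$. For $S$, the bound by $|v|$ follows from $|G|\lesssim|v|$. For $T$, the integrand is smooth and supported in $1\le|x|\le2$. The bound follows from three integrations by parts, using $e^{-ax^2/2}=-(ax)^{-1}\partial_xe^{-ax^2/2}$. □

The factor $e^{B(a,x)}$ is not uniformly close to one, however small $\zeta$ is. We therefore build its reciprocal into an approximate inverse of $T$. The formula is suggested by contour integral solutions of the sideways heat equation (compare Hill, 1967). For $x\ne0$, let

$$\Lambda F(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}F(z)e^{zx^2/2-B(z,x)}dz,$$

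$$P(F_0,F_1)(x)=\frac{\mathrm{sign}(x)}2\{x\Lambda F_0(x)+\Lambda F_1(x)\},$$

and set $P(F_0,F_1)(0)=0$.

**Lemma 2.** *The operator $P:\mathcal F\to\mathcal V$ is uniformly bounded, and $T^0P^0$ is the identity on $\mathcal F$.*

**Proof:** Let $F\in\mathcal F_l$ have norm one. Since $zF(z)$ is integrable on vertical lines, $\Lambda F$ is $C^1$ for $x\ne0$. Moving the line to the right shows that $\Lambda F(x)=0$ for $0<|x|\le1$.

We may also move the line to $\Gamma+\delta$ and let $\delta\downarrow0$. By Fatou's theorem $F$ has boundary values almost everywhere, so dominated convergence allows us to integrate over $\Gamma$.

Let $|x|\ge1$. On the segments $z=se^{\pm3\pi i/4}$, $0\le s\le\sqrt2$, we have $|B(z,x)|\lesssim s^{1/2}|x|$, so the exponential is $O(e^{-sx^2/4})$. On the rest of $\Gamma$, $\operatorname{Re}z=-1$. Hence

$$|\Lambda F(x)|+|(\Lambda F)'(x)|\lesssim\int_0^\infty s^{\nu_l}(1+sx^2)e^{-sx^2/4}ds+|x|e^{-x^2/2+C|x|}\lesssim|x|^{-2\nu_l-2}.$$

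This proves the bound on $P$. Laplace inversion gives

$$\int_0^\infty x\,\Lambda^0F(x)e^{-ax^2/2}dx=F(a), \tag{2.8}$$

and the last assertion follows by parity. □

**Lemma 3.** *The operator $TP:\mathcal F\to\mathcal D$ is uniformly bounded.*

**Proof:** On each half-line, $B(a,x)=\varphi_1(a)|x|+\varphi_0(a)$ with $\varphi_0,\varphi_1$ as in Lemma 1(b). Thus the $k$th component of $TP-T^0P^0$ is a fixed linear combination of terms

$$EF(a)=\int_0^\infty x^je^{-ax^2/2}\left\{e^{B(a,x)}\Lambda F(x)-\Lambda^0F(x)\right\}dx, \tag{2.9}$$

and of their analogues for the negative half-line, which are treated identically. Here $F\in\mathcal F_l$ and $j=k+1-l\in\{0,1,2\}$, so that

$$\nu_l-(j+1)/2=\nu_k-1. \tag{2.10}$$

We take $\|F\|=1$ and bound $EF$ in $\mathcal D_k$.

Let $\chi$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$h(p,q_1,q_0)=\int_0^\infty\chi(x)x^je^{-px^2/2}\left(e^{q_1x+q_0}-1-1_{j=2}\,q_1x\right)dx,$$

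$$K(a,z)=h\{a-z,\ \varphi_1(a)-\varphi_1(z),\ \varphi_0(a)-\varphi_0(z)\}.$$

Inserting $\chi$ does not change (2.9). For $\operatorname{Re}a>0$, Fubini's theorem gives

$$EF(a)=I(a)+1_{j=2}\,2\varphi_1'(a)F(a),\qquad I(a)=\frac1{2\pi i}\int_\Gamma K(a,z)F(z)\,dz.$$

Indeed, by the derivative of (2.8), the term $q_1x$ contributes $-2\varphi_1F'+2(\varphi_1F)'=2\varphi_1'F$. This term occurs only for $k=1$ and $l=0$. It is $O(|v(a)|\langle a\rangle)$, so it is bounded in $\mathcal D_1$.

*Step 1: bounds on the kernel.* If $a\in\Omega$ and $z\in\Gamma$, then $p=a-z\in\Omega$. The function $h$ continues to $\Omega\times\mathbb C^2$ when the path beyond $x=1$ is turned into the ray $x=1+ye^{-i(\arg p)/2}$, $y\ge0$. On this ray $\operatorname{Re}(px^2)\ge-1+|p|y^2$. Five integrations by parts, as in Lemma 1(c), give

$$|h|\lesssim|p|^{-5}\qquad\text{for }|p|\ge1\text{ and bounded }q_0,q_1. \tag{2.11}$$

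Suppose instead that $|p|\le1$ and that, for some $\delta$ with $|p|^{1/2}\le\delta\lesssim1$, we have $|q_1|\lesssim\delta|p|^{1/2}$ and $|q_0|\lesssim\delta^2$. Replacing $\chi$ by $1$ changes $h$ by $O(\delta^2)$. The resulting integral equals

$$p^{-(j+1)/2}\int_0^\infty y^je^{-y^2/2}\left(e^{q_1y/\sqrt p+q_0}-1-1_{j=2}\,q_1y/\sqrt p\right)dy.$$

The last integral is $O(\delta)$ for $j\le1$ and $O(\delta^2)$ for $j=2$. Therefore

$$|h|\lesssim\delta^j|p|^{-(j+1)/2}. \tag{2.12}$$

By (2.7), this applies to $K$ with $\delta=|p|^{1/2}\max(\langle a\rangle,\langle z\rangle)^{-1/4}$. Together with (2.11), it yields

$$|K(a,z)|\lesssim\langle a\rangle^{-j/4}|a-z|^{-1/2}(1+|a-z|)^{-9/2}. \tag{2.13}$$

So $I$ is holomorphic on $\Omega$, and $|I(a)|\lesssim\langle a\rangle^{-1/2}(1+|a|)^{-3}$.

*Step 2: the expansion at zero.* Let $|a|\le1/4$. By (2.10) and (2.13), the part of $I(a)$ coming from $|z|\le4|a|$ is $O(|a|^{\nu_l+1/2-j/4})=O(|a|^{\nu_k})$.

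For $z\in\Gamma\setminus\{0\}$, consider the function

$$(p,q_1,q_0)\mapsto h\{p-z,\ q_1-\varphi_1(z),\ q_0-\varphi_0(z)\}$$

on the polydisc $|p|<\langle z\rangle/2$, $|q_0|,|q_1|<C\langle z\rangle^{1/2}$. It is holomorphic there, and it is $O(\langle z\rangle^{-(j+1)/2})$ by (2.11) and by (2.12) with $\delta=1$. Fix $C$ so large that $(a,\varphi_1(a),\varphi_0(a))$ lies in the closed polydisc of half these radii whenever $|z|\ge4|a|$.

Let $\widetilde K(a,z)$ be the Taylor polynomial of this function at the origin, of degree $1-k$, evaluated at $(a,\varphi_1(a),\varphi_0(a))$. Put

$$\sigma(s)=|a|/\langle s\rangle+|a|^{3/4}/\langle s\rangle^{1/2}.$$

Cauchy's estimates give

$$|\widetilde K|\lesssim\langle z\rangle^{-(j+1)/2}\{1+\sigma(|z|)\}^{1-k}\quad\text{for all }z,$$

$$|K-\widetilde K|\lesssim\langle z\rangle^{-(j+1)/2}\sigma(|z|)^{2-k}\quad\text{for }|z|\ge4|a|.$$

By (2.10), replacing $K$ by $\widetilde K$ changes $I(a)$ by at most a constant times

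$$|a|^{\nu_k}+\int_0^{4|a|}s^{\nu_k-1}\{1+\sigma(s)\}^{1-k}ds+\int_{4|a|}^\infty\frac{\langle s\rangle^{\nu_k-1}\sigma(s)^{2-k}}{(1+s)^3}ds.$$

Both integrals are $O(|a|^{5/4}+|a|^{3/2})$ for $k=0$ and $O(|a|^{3/4})$ for $k=1$.

The integral of $\widetilde KF$ is a bounded constant if $k=1$. If $k=0$, it is a linear combination of $1,a,\varphi_1(a),\varphi_0(a)$. Its coefficients are bounded, because the worst singularity in their integrands is $|z|^{-3/4}$. By Lemma 1(b), $I$ has the expansion (2.6) with uniform bounds.

*Step 3: decay to the right.* Steps 1 and 2 bound $EF/v$ on $\Omega\cap\{\operatorname{Re}a\le1\}$. For $\operatorname{Re}a\ge1$, (2.9) gives $|EF(a)|\lesssim e^{-\operatorname{Re}a/2}$, because the integrand vanishes for $x\le1$. Thus $EF/v$ grows at most polynomially in that half-plane. By the Phragmén–Lindelöf principle, it is bounded there by its supremum on $\operatorname{Re}a=1$. □

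**Proposition 2.** *For real $\zeta$ near $0$, equation (2.5) has a real solution $(V,\kappa)\in\mathcal V\times\mathbb R$ that is Lipschitz in $\zeta$. At $\zeta=0$ it is given by $\kappa^0=0$ and*

$$V^0(x)=\mathrm{sign}(x)\int y^2W(y)\,g\!\left(\frac{x^2-y^2}2\right)dy. \tag{2.14}$$

**Proof:** For $F\in\mathcal F$, a complex polynomial $Q$ of degree at most two, and $\kappa\in\mathbb C$, let

$$A_\zeta(F,Q,\kappa)=T(PF+QU)-\kappa S(xW)\in\mathcal D.$$

By Lemmas 1–3, the operators $A_\zeta$ and $P$ and the vector $SW$ are uniformly bounded. For each fixed argument, their values at a point $a>0$, or at a point $x$ in the case of $P$, are holomorphic in $\zeta$.

A locally bounded function from a plane domain into a Banach space is holomorphic if its compositions with a separating family of bounded functionals are holomorphic (Arendt and Nikolski, 2000, Theorem 3.1). Applying this in each coordinate, and then Cauchy's estimates, we find that $A_\zeta$, $P$ and $SW$ are Lipschitz in norm near $\zeta=0$.

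We claim that $A_0$ is invertible. Write $Q=Q_0+Q_1x+Q_2x^2$. By Lemma 2 and parity, the two components of $A_0(F,Q,\kappa)$ are

$$F_0(a)+\int(Q_0+Q_2x^2)Ue^{-ax^2/2}dx-2\kappa G(a)\int x^2We^{-ax^2/2}dx$$

and

$$F_1(a)+Q_1\int x^2Ue^{-ax^2/2}dx.$$

It suffices to show that the linear map from $(Q,\kappa)\in\mathbb C^4$ to the four coefficients in (2.6) is injective. Suppose these coefficients vanish. The second component gives $Q_1=0$. The coefficient of $a^{3/4}$ in the first gives $\kappa=0$, by Lemma 1(a). The other two give $Q_0=Q_2=0$, since $\int U\int x^4U>(\int x^2U)^2$. This proves the claim.

Consequently, for small $\zeta$, the equation $A_\zeta(F,Q,\kappa)=SW$ has a unique solution, Lipschitz in $\zeta$. Then $V=PF+QU$ and $\kappa$ solve (2.5). For real $\zeta$ and $a>0$, the kernels of $T$ and $S$ are real, so we may take real parts.

At $\zeta=0$ the first component of $SW$ is zero, so $F_0$, $Q_0$, $Q_2$ and $\kappa$ vanish. Hence $V^0$ is odd, and the second component reads

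$$\int_0^\infty xV^0(x)e^{-ax^2/2}dx=G(a)\int y^2W(y)e^{-ay^2/2}dy.$$

Uniqueness of Laplace transforms gives (2.14). □

**Theorem 1.** *There are support vector losses $\ell^\rho$, $\rho\in\mathbb R$, with the following properties.*

*(a) Each $\ell^\rho$ is twice continuously differentiable and Fisher consistent: for $p\ne1/2$, every minimizer of $p\ell^\rho_++(1-p)\ell^\rho_-$ has the sign of $p-1/2$.*

*(b) The loss $\ell^\rho$ is exact at $(\theta,\rho)$ for every $\theta>0$.*

*(c) Let $n_\pm$ be the class counts, let $\hat\rho=\log\{(n_++1)/(n_-+1)\}$, and minimize (1.2) with the loss $\ell^{\hat\rho}$ and $\lambda_n\to0$. In every model (1.1), the misclassification rate converges to $R_B$ almost surely. If $\lambda_n=O(n^{-1/2})$, it equals $R_B+O_P(n^{-1})$.*

*(d) The proportion of support vectors of this classifier converges almost surely. The limit is less than one and at most $C(\rho)R_B$, where $C(\rho)$ depends on $\rho$ only.*

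**Proof:** We first show that (2.4) defines a convex loss. By (2.14), the function $\mathrm{sign}(x)V^0(x)|x|^{7/2}$ is positive for $|x|\ge2$ and has a positive limit at infinity. By Proposition 2, there are $\varepsilon_0\in(0,1)$ and $\delta_0>0$ such that, for $|\varepsilon|,|\eta|,|\tau|\le\varepsilon_0$, the norm of $V$ is uniformly bounded, $|\kappa|\le1/6$, and

$$\mathrm{sign}(x)V(x)\ge\delta_0|x|^{-7/2}\ \text{ for }|x|\ge2,\qquad u_\pm(x)\ge W(2)/4\ \text{ for }|x|\le2.$$

Fix $\varepsilon=\varepsilon_0$. Then $u_-$ is $C^1$, zero for $x\le-3$, and positive for $x>-3$. We claim that $u_-'\ge-Mu_-$ for a constant $M$ independent of $\eta$ and $\tau$.

- For $x\le0$, this holds because $W$ is nondecreasing there and $1+\kappa x\ge1/2$ on its support.
- For $0\le x\le2$, $u_-$ is bounded below and $u_-'$ is bounded.
- For $x\ge2$, we have $u_-\ge\varepsilon\delta_0x^{-7/2}$ and $|u_-'|\lesssim x^{-7/2}$.

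In the same way, $u_+$ is positive for $x<3$, zero for $x\ge3$, and satisfies $u_+'\le Mu_+$.

Take $C_0\ge\max(1/\varepsilon_0,2M)$. Given $\rho$, put

$$c_*=C_0(1+|\rho|),\qquad\eta=(c_*+2\varepsilon)^{-1},\qquad\tau=\rho/c_*.$$

Then $\eta,|\tau|\le\varepsilon_0$, and (2.3) holds with $c(a)=c_*+2\varepsilon G(a)$. Since $1/(2\eta)\ge M$, the function $\psi_-$ is nondecreasing and $\psi_+$ is nonincreasing. Hence

$$\ell^\rho_+(t)=\int_t^\infty\psi_+(s)\,ds,\qquad\ell^\rho_-(t)=\int_{-\infty}^t\psi_-(s)\,ds$$

is a $C^2$ support vector loss, with margins $m_\pm=\tau\pm3$.

(a) Since $|\tau|<1$, we have $V(-\tau)=0$, and so $\psi_+(0)=\psi_-(0)>0$. The convex function $p\ell_+^\rho+(1-p)\ell_-^\rho$ therefore has derivative $(1-2p)\psi_+(0)$ at zero, which determines the sign of its minimizers.

(b) By (2.5) and Proposition 1(b), the loss is exact at $\theta=c(a)/\sqrt a$ for every $a>0$. The function $c(a)$ is continuous and lies in $[c_*,c_*+2]$. These values of $\theta$ therefore fill $(0,\infty)$.

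(c) By Proposition 2 and (2.4), for $\tilde\rho$ near $\rho$, the losses $\ell^{\tilde\rho}_\pm$ and $\ell^\rho_\pm$ differ by at most $C|\tilde\rho-\rho|e^{C|t|}$, and so do their first derivatives. The second derivatives are jointly continuous in $(\tilde\rho,t)$ and bounded by $Ce^{C|t|}$.

Since $\hat\rho\to\rho$ almost surely, the convex objective (1.2) converges almost surely to the population risk for $\ell^\rho$. Its minimizers converge to the unique minimizer $L/c$, which proves consistency.

For the rate, $\hat\rho-\rho=O_P(n^{-1/2})$, so the gradient of (1.2) at $L/c$ is $O_P(n^{-1/2})$. By the uniform law of large numbers, its Hessian converges locally uniformly to that of $R$. The latter is positive definite at $L/c$, because $(\ell^\rho_+)''>0$ on an interval and $X$ has a positive density in each class. Thus the coefficients converge at rate $n^{-1/2}$. The misclassification rate is smooth in $(w,b)$ for $w\ne0$ and is minimal at $L/c$, so its excess is $O_P(n^{-1})$.

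(d) By the Glivenko–Cantelli theorem for half-spaces, the limit is $\mathrm{pr}\{YL(X)/c\le3+Y\tau\}<1$. With $N=4(c_*+2)$, it is at most

$$\mathrm{pr}\{YL(X)\le0\}+\mathrm{pr}\{0<YL(X)\le N\}\le(1+e^N)R_B,$$

because the conditional odds of a correct Bayes decision are $e^{|L(X)|}$. □

Thus a single convex minimization, whose loss is set from the class counts alone, recovers both the direction and the intercept of the Bayes hyperplane. At fixed priors, its limiting proportion of support vectors tends to zero as the classes move apart, at least as fast as the Bayes risk.

## 3. Inconsistency of Weighted and Smoothed SVMs

We now show that two features of the loss in Theorem 1 cannot be removed. Say that a support vector loss has *polynomial tails* if $\ell_+$ agrees with a polynomial near $-\infty$ and $\ell_-$ agrees with a polynomial near $+\infty$. No further condition is placed on its shape in between.

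**Theorem 2.** *Let $\ell$ be a support vector loss.*

*(a) There is no nonempty open set of pairs $(\theta,\rho)$ on which $\ell$ is exact.*

*(b) If $\ell$ has polynomial tails and $\rho\ne0$, the set of $\theta$ for which $\ell$ is exact at $(\theta,\rho)$ is bounded and at most countable. In particular, the classifier (1.2) with $\lambda_n\to0$ is inconsistent for all sufficiently large $\theta$.*

**Proof:** (a) Suppose there is such a set. By Proposition 1, $c$ is analytic on it. Put

$$b_\pm=a\rho/c\pm c/2,\qquad M_\pm(a,b)=\int\psi_\pm(t)e^{bt-at^2/2}dt.$$

The map $(\theta,\rho)\mapsto(a,b_+,b_-)$ has rank two, because it has a smooth left inverse. By (2.1), $M_+(a,b_+)=M_-(a,b_-)$, and $\partial_bM_+(a,b_+)$ and $\partial_bM_-(a,b_-)$ have a common value $M_1$. Differentiating the first identity gives

$$M_1\,dc+(\partial_aM_+-\partial_aM_-)\,da=0.$$

If $M_1$ vanished identically, then $b_\pm$ would be smooth functions of $a$, since $\partial_b^2M_\pm>0$. This contradicts the rank. So on a smaller open set $dc$ is a multiple of $da$. There $(a,b_-)$ are local coordinates and $c$ depends on $a$ only.

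Fixing $a$, we get $M_+(a,b+c)=M_-(a,b)$ for $b$ in an interval. Hence $\psi_+(t)e^{ct}=\psi_-(t)$ almost everywhere, which is false for $t>m_+$.

(b) The exact values of $\theta$ are the zeros of the analytic function $\beta$ on $(\theta_c(\rho),\infty)$. It therefore suffices to prove that they form a bounded set. Suppose instead that (2.1) holds at points $(a_n,c_n)$ with $\theta_n=c_n/\sqrt{a_n}\to\infty$. Let $P_\pm$ be the polynomials that agree with $\psi_\pm$ near $\mp\infty$.

*Step 1: $c_n$ stays away from $0$ and $\infty$.* By (2.1), the two measures

$$\psi_\pm(s/c_n)\,e^{\pm s/2}\,e^{-(s-\rho)^2/(2\theta_n^2)}\,ds$$

have equal masses and equal first moments. We call them the plus and minus measures.

Suppose that $c_n\to\infty$ along a subsequence. The plus measure on $s<0$ and the minus measure on $s>0$ have bounded masses and first moments. If $m_-<0<m_+$, Fatou's lemma shows that the two full first moments tend to $+\infty$ and $-\infty$. If $m_+\le0$, the plus mass is bounded and the minus mass tends to infinity. The case $m_-\ge0$ is symmetric. Each case is a contradiction.

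Suppose that $c_n\to0$ along a subsequence. Multiply the measures by $c_n^{\deg P_\pm}$. By dominated convergence they converge, with their masses and first moments, to nonzero measures on $s<0$ and $s>0$ respectively. Their means then have opposite signs, again a contradiction.

We may therefore assume that $c_n\to c_0\in(0,\infty)$ and $a_n\to0$.

*Step 2: one combination of the equations is meromorphic at $a=0$.* Write $\tau=\rho/c$. Substituting $t=\tau\mp x$ in the two terms of (2.1) turns it into $A_0=A_1=0$, where

$$A_k(a,c)=\int x^k\left\{\pi_+\psi_+(\tau-x)-(-1)^k\pi_-\psi_-(\tau+x)\right\}e^{-cx/2-ax^2/2}dx.$$

Put

$$Q_k(x,c)=x^k\{\pi_+P_+(\tau-x)-(-1)^k\pi_-P_-(\tau+x)\}.$$

The difference between $A_k$ and $\int_0^\infty Q_k(x,c)e^{-cx/2-ax^2/2}dx$ is holomorphic near $(0,c_0)\in\mathbb C^2$. Indeed, in the variable $t$ it consists of integrals of the compactly supported functions $\psi_\pm-P_\pm1_{\mp t>0}$, and of integrals of $P_\pm$ from $0$ to $\tau$, against holomorphic kernels.

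The integrals $I_j=\int_0^\infty x^je^{-cx/2-ax^2/2}dx$ satisfy

$$aI_{j+1}+\tfrac c2I_j=jI_{j-1}+1_{j=0}.$$

The moments of $Z\sim N(-c/(2a),1/a)$ satisfy the same recursion without the last term. So $I_j-(EZ^j)I_0$ is a polynomial in $c$ and $1/a$. It follows that

$$A_k=H_k+J_kI_0,\qquad J_k=E\,Q_k(Z,c), \tag{3.1}$$

where $H_k$ and $J_k$ become holomorphic near $(0,c_0)$ after multiplication by a power of $a$.

Let $N$ be the larger of the degrees of $P_\pm$, and let $C_\pm\ge0$ be the coefficient of $x^N$ in $P_\pm(\mp x)$. We have $EZ^j=\{-c/(2a)\}^j\{1+O(a)\}$. Hence $a^{N+1}J_1$ is holomorphic and nonzero near $(0,c_0)$, and $J_0/J_1$ is holomorphic there, with

$$\frac{J_0}{J_1}=-\frac{2\sigma a}c+O(a^2),\qquad\sigma=\frac{\pi_+C_+-\pi_-C_-}{\pi_+C_++\pi_-C_-}.$$

The integral $I_0$ cancels in

$$\Delta=A_0-(J_0/J_1)A_1=H_0-(J_0/J_1)H_1.$$

Thus a power of $a$ times $\Delta$ is holomorphic near $(0,c_0)$, and $\Delta(a_n,c_n)=0$ for large $n$.

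*Step 3: $\Delta$ is not identically zero.* Suppose it is. Letting $a\downarrow0$ gives $A_0(0,c)=0$ for real $c$ near $c_0$. By uniqueness of Laplace transforms, $\psi_+(-t)=\psi_-(t)$ almost everywhere. Then $C_+=C_-$ and $\sigma=\tanh(\rho/2)$. Put

$$M(c)=\sqrt{\pi_+\pi_-}\int t\,\psi_-(t)e^{-ct/2}dt.$$

The symmetry gives $A_1(0,c)=2M(c)$ and

$$A_0(a,c)=\sqrt{\pi_+\pi_-}\int\psi_-(t)e^{-ct/2}\left\{e^{-a(t+\tau)^2/2}-e^{-a(t-\tau)^2/2}\right\}dt=-2a\tau M(c)+O(a^2).$$

Therefore, as $a\downarrow0$,

$$\Delta(a,c)=\frac{2a}c\,M(c)\{2\tanh(\rho/2)-\rho\}+O(a^2).$$

The function $M$ is strictly decreasing, and $2\tanh(\rho/2)\ne\rho$ for $\rho\ne0$. This is a contradiction.

*Step 4: a divergent series would have to converge.* By the Weierstrass preparation theorem and Puiseux's theorem, the zeros of $\Delta$ near $(0,c_0)$ with $a\ne0$ lie on finitely many convergent Puiseux branches. Along a subsequence, therefore, $c_n=\tilde c(a_n^{1/q})$ for an integer $q\ge1$ and a function $\tilde c$ holomorphic at $0$, with $\tilde c(0)=c_0$. At these points, (3.1) gives $I_0=-H_1/J_1$.

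With $y=4a/c^2$, we have

$$\frac c2I_0=\Psi(y),\qquad\Psi(y)=\int_0^\infty e^{-u-yu^2/2}du.$$

On the branch, $y^{1/q}$ is a holomorphic and locally invertible function of $a^{1/q}$. So $\Psi(y_n)=\Xi(y_n^{1/q})$ for a function $\Xi$ meromorphic at $0$ and a positive sequence $y_n\to0$.

Asymptotic expansions along a sequence are unique. Hence the Laurent series of $\Xi$ coincides with the expansion

$$\Psi(y)\sim\sum_{j\ge0}\frac{(2j)!}{j!}\left(-\frac y2\right)^j.$$

This series diverges for every $y\ne0$, which is the desired contradiction. □

Polynomial tails are preserved when each class loss is multiplied by a positive weight or its argument is rescaled or shifted. Theorem 2(b) therefore covers the hinge loss, its integer powers and its Huberized versions, with any class weights, margins $m_-<m_+$ and offset of the decision threshold. All these choices may depend on the priors in an arbitrary way.

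## 4. Discussion

The failure found by Jeon (2013) is not forced by convexity and sparsity. For unequal priors it persists, for all but countably many separations, under every support vector loss with polynomial tails that is chosen from the priors. It disappears when the tails are suitably matched to the prior ratio.

Theorem 1 is an existence result. The loss is obtained by inverting a linear operator, and we have not computed the constant $C_0$. The margins may lie at large log odds, in which case appreciable sparsity appears only for well separated classes. Theorem 2 concerns a vanishing penalty and allows a countable exceptional set. It therefore does not settle Jeon's conjecture on the univariate hinge loss with the best positive penalty.

Our loss grows exponentially on the wrong side, as the boosting loss does. Exactly linear tails are excluded by Theorem 2(b), but asymptotically linear tails are not. We do not know whether a Lipschitz support vector loss can be exact for all $\theta$ when $\rho\ne0$, or how small $C(\rho)$ can be made.
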